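\documentclass[10pt,a4paper]{llncs}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\net}{\operatorname{net}}
\newcommand{\Alg}{\textsc{Alg}\xspace}
\newcommand{\Opt}{\textsc{Opt}\xspace}
\newcommand{\Prio}{\textsc{PrioOrder}\xspace}
\newcommand{\Longest}{\textsc{LongestSet}\xspace}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Nearly Tight Bounds for Buffer Minimization\\ with Conflicts on Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study online \emph{buffer minimization with conflicts}. Load arrives over time on $n$ machines, machines that are adjacent in a conflict graph cannot run together, and the largest load ever stored on a machine is to be minimized. We determine the worst-case competitive ratio on perfect conflict graphs up to polylogarithmic factors.

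A deterministic algorithm is $n(\omega+1)$-competitive on every perfect graph with clique number $\omega$. For every $2\le\omega\le n/\log n$, we construct comparability graphs with clique number at most $\omega$ on which every online algorithm has ratio $\Omega(n\omega/\log^2 n)$. The worst-case ratio is therefore $n^{2-o(1)}$ on perfect graphs and $n^{1-o(1)}$ on bipartite graphs, even those of maximum degree four. On chordal graphs and on split graphs we show that it is $\Theta(n)$.

All bounds hold both in the original model and in the flow model. The lower bounds apply to randomized algorithms that know the optimal buffer size.
\end{abstract}

\section{Introduction}

When two machines depend on the same resource, one of them has to wait while the other runs, and the work that reaches it in the meantime has to be stored. Chrobak et al.~\cite{CCINSW} modeled this by a \emph{conflict graph} on the machines. At any time, the running machines must form an independent set, and each of them processes load at rate 1. The cost of a schedule is the largest load that any single buffer ever holds.

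An online algorithm does not know the future load. Its \emph{competitive ratio} is the factor by which its buffers must exceed those of an optimal offline schedule. In the \emph{original model}, load arrives in blocks. In the \emph{flow model} of H\"ohne and van Stee~\cite{HvS}, each machine receives load at rate 0 or 1 at any time.

Haas, Schmitt and van Stee~\cite{HSvS} recently settled the flow model for all graphs with four vertices. Their aim was to learn what makes a conflict graph difficult. They suggest that density is important, and they observe that the dependence on the structure of each individual graph stands in the way of general results.

The graphs they study have one thing in common with the paths, trees and complete multipartite graphs studied before: all of them are \emph{perfect}. On a perfect graph, the only constraints on the speeds of the machines are that each clique runs at total speed at most 1. This makes perfect graphs the natural range for analyses that bound the total delay on cliques. In this paper we determine, up to polylogarithmic factors, how large the competitive ratio on this class can be. It is the product of the number of machines and the clique number.

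\subsection{Related Work}

Chrobak et al.~\cite{CCINSW} show that the competitive ratio is finite on every graph. They prove that it equals the harmonic number $H_n$ on $K_n$, that it is at most $H_{k-1}+1$ on complete $k$-partite graphs, and that it is at most $1+\Delta/2$ on trees of diameter $\Delta$. H\"ohne and van Stee~\cite{HvS} give a lower bound of $12/5$ and an upper bound of $n/2+1/4$ for long paths. In the flow model, Haas et al.~\cite{HSvS} obtain the ratio $H_n-1/2$ for $K_n$, tight bounds for complete bipartite graphs, and nearly tight bounds for complete multipartite graphs. All lower bounds in these papers are at most logarithmic in $n$, and on bipartite graphs they are constant. We use their method of maintaining invariants on sums of delays, as well as the treatment of randomized algorithms by expected loads in~\cite{HSvS}.

Rote~\cite{Rote} relates the problem to a pursuit game in which the pursuer knows the position of the fugitive only approximately. The distance can be kept bounded if the allowed velocities form a polytope, but not under a Euclidean speed limit. Our results can be read as quantitative bounds for this game on the polytopes of perfect graphs. In particular, our adversary also gains by making moves that its opponent cannot tell apart.

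Our main construction uses a network of Disser and Skutella~\cite[Section~3.1]{DS}, a simpler relative of Zadeh's networks~\cite{Zadeh}, in which a minimum cost flow changes its route exponentially often as its value grows. The network is theirs. What is new is the way we turn it into a conflict graph. Finally, Kuszmaul and Westover~\cite{KW} found a jump from logarithmic to linear backlog in cup games when the adversary may vary the number of processors. In our problem the constraints never change.

\subsection{Results}

Logarithms are to base 2. Both theorems hold in the original model and in the flow model. Lower bounds for randomized algorithms are against an oblivious adversary.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] On every perfect graph with $n\ge2$ vertices and clique number $\omega$, there is a deterministic $n(\omega+1)$-competitive algorithm.
\item[(b)] There is a constant $c>0$ such that for all sufficiently large $n$ and all integers $2\le\omega\le n$, some comparability graph with $n$ vertices and clique number at most $\omega$ admits no randomized online algorithm with competitive ratio below
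\[
c\cdot\frac{n\cdot\min\{\omega,\;n/\log n\}}{\log^2 n}.
\]
For $\omega=2$, this graph is bipartite and has maximum degree at most four.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:chordal}
On every chordal graph with $n$ vertices, there is a deterministic $3n$-competitive algorithm. There are split graphs with $n$ vertices on which every randomized online algorithm has competitive ratio $\Omega(n)$.
\end{theorem}

\begin{table}[ht]
\caption{The largest competitive ratio of a graph with $n$ vertices in each class, in either model. Each lower bound is attained on the subclass in the second column.}
\label{tab:results}
\centering
\renewcommand*{\arraystretch}{1.25}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
Class & Subclass & Lower bound & Upper bound\\ \hline
perfect & comparability & $\Omega(n^2/\log^3 n)$ & $n(n+1)$\\ \hline
\begin{tabular}{@{}l@{}}perfect, clique number $\le\omega$\\ ($2\le\omega\le n/\log n$)\end{tabular} & comparability & $\Omega(n\omega/\log^2 n)$ & $n(\omega+1)$\\ \hline
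bipartite & maximum degree $\le4$ & $\Omega(n/\log^2 n)$ & $3n$\\ \hline
chordal & split & $\Omega(n)$ & $3n$
\end{tabular}
\end{table}

Table~\ref{tab:results} lists the consequences. The algorithms are short, and the main work is in the lower bounds. These come from one inequality (Lemma~\ref{lem:chain}) that holds on every graph with an edge and removes the need to design an input by hand for each graph.

\section{Preliminaries}

Let $G=(V,E)$ be the conflict graph and $n=|V|$. For $x\in\R^V$ and $S\subseteq V$, we write $x(S)=\sum_{v\in S}x_v$ and denote the incidence vector of $S$ by $\one_S$. Let $P$ be the convex hull of the incidence vectors of the independent sets, including the empty set. As in~\cite{HSvS}, a schedule may share time between independent sets, so it chooses a vector of \emph{speeds} in $P$ at any time. Speed that an empty machine cannot use is wasted. Inputs are finite.

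We scale the input so that $\Opt=1$, and the online algorithm knows this. It is \emph{$R$-competitive} if the expectation of its maximum load is at most $R$ on every such input. This is the \emph{weak} competitive ratio of~\cite{CCINSW}. For the \emph{strong} ratio, $\Opt$ is not known in advance.

\begin{definition}
Let $a_v$ be the load on machine $v$ of the online algorithm, and let $z_v\in[0,1]$ be its load in an offline schedule with buffer size 1. The \emph{delay} of $v$ is $d_v=a_v-z_v$. For a randomized algorithm, $a_v$ denotes the expected load.
\end{definition}

Arrivals do not change delays. Moreover, $-1\le d_v\le a_v\le d_v+1$. Since $x(K)\le 1$ for every $x\in P$ and every clique $K$, we have the following.

\begin{proposition}\label{prop:clique}
The total delay $d(K)$ of a clique $K$ increases at rate at most 1. It does not increase while the online algorithm runs a nonempty machine of $K$ at speed 1.
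\end{proposition}

A graph is a \emph{comparability graph} if its edges can be oriented transitively. It is \emph{chordal} if and only if its vertices can be ordered so that the earlier neighbors of each vertex form a clique. It is \emph{split} if its vertices can be partitioned into a clique and an independent set. Bipartite graphs are comparability graphs, split graphs are chordal, and all these graphs are perfect~\cite{Golumbic}. For every perfect graph we have~\cite{Chvatal}
\begin{equation}\label{eq:stab}
P=\{x\in\R^V_{\ge0}: x(K)\le1\text{ for all cliques }K\}.
\end{equation}

Our algorithms work in steps of a fixed length $\tau\in(0,1]$, and the reader may take $\tau=1$. In the original model, one can start the steps when the first job arrives and let $\tau$ be its size, which is at most $\Opt$. The algorithms then do not use the value of $\Opt$, so in that model our upper bounds also hold for the strong ratio.

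\subsection{Lower Bounds in the Two Models}

Fix a graph $G$ with at least one edge, one of the two models, and an $R$-competitive randomized algorithm \Alg. A \emph{history} consists of an input up to some time $T$, together with an offline schedule up to time $T$ whose loads never exceed 1. Let $D\subseteq\R^V$ be the closure of the set of all delay vectors that occur at the end of a history.

The input of a history can be completed to an input with $\Opt=1$. To do so, wait until the offline schedule can empty all buffers. Then release one job of size 1, or send flow for two time units on two adjacent machines. Hence $a_v\le R$ at the end of every history. Since $R\ge1$, the set $D$ is compact and
\begin{equation}\label{eq:D}
\|d\|_\infty\le R\qquad\text{for all }d\in D.
\end{equation}

\begin{definition}
For a weight vector $\lambda\in\R^V_{\ge0}$, let $F(\lambda)$ be the set of speed vectors that maximize $\lambda\cdot x$ over $P$. A vector $\zeta\in[-1,1]^V$ is \emph{hidden for $\lambda$} if there are $x$ and $\eps>0$ such that both $x+\eps\zeta$ and $x-\eps\zeta$ lie in $F(\lambda)$.
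\end{definition}

The offline schedule can move in a hidden direction without showing this in the input and without losing any weighted delay.

\begin{lemma}\label{lem:hidden}
If $\zeta$ is hidden for $\lambda$, then there is a vector $d$ such that $d+\zeta/3$ and $d-\zeta/3$ both lie in $D$ and both maximize the weighted delay $d'\mapsto\lambda\cdot d'$ over $D$.
\end{lemma}

\begin{proof}
Let $x\pm\eps\zeta\in F(\lambda)$. Then $x\in F(\lambda)$. Since $P\subseteq[0,1]^V$, we have $\zeta_v=0$ whenever $x_v\in\{0,1\}$. Let $\eta>0$, and take a history whose final weighted delay is within $\eta$ of the maximum over $D$.

We extend this history. The offline schedule runs at the constant speeds $x$, and machines with $x_v=0$ receive no load. The other machines receive load as follows.
\begin{itemize}
\item In the flow model, a machine with $x_v=1$ receives flow all the time. For a machine with $0<x_v<1$, the flow is switched on when $z_v\le1/3$ and off when $z_v\ge2/3$.
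\item In the original model, whenever $z_v\le1/3$, a job arrives that raises $z_v$ to $2/3$.
\end{itemize}
No offline load exceeds 1, and no offline speed is wasted. From some time $T_0$ on, we have $z_v\in[1/3,2/3]$ for all $v$ with $0<x_v<1$. We stop the input at time $T_1=T_0+1/(3\eps)$.

Keep this input, but replace the offline speeds during $[T_0,T_1]$ by $x+\eps\zeta$ or by $x-\eps\zeta$. This only affects machines with $0<x_v<1$, and it changes their loads by at most $1/3$. So we obtain two histories, and neither wastes speed during the extension. They have the same input, so the expected loads of \Alg are the same in both. Their final delay vectors therefore differ by $2\zeta/3$.

During the extension, both offline schedules process weighted load at rate $\max_{y\in P}\lambda\cdot y$. Since \Alg cannot be faster, the weighted delay does not decrease. Both final delay vectors are thus within $\eta$ of the maximum. The lemma follows from $\eta\to0$ and the compactness of $D$.
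\end{proof}

Lemma~\ref{lem:hidden} finds a segment on the boundary of $D$ for each weight vector that has a hidden direction. The next lemma adds up the lengths of many such segments.

\begin{lemma}\label{lem:chain}
Let $m\ge2$ and $\lambda^1,\dots,\lambda^m\in\R^V_{\ge0}$, and let $\zeta^t$ be hidden for $\lambda^t$ for each $t$. For $1\le t<m$, let $\delta_t>0$ and $g^t=(\lambda^{t+1}-\lambda^t)/\delta_t$. Then
\begin{equation}\label{eq:chain}
R\cdot\Bigl(\|g^1\|_1+\|g^{m-1}\|_1+\sum_{t=2}^{m-1}\|g^t-g^{t-1}\|_1\Bigr)\;\ge\;\frac13\sum_{t=1}^{m-1}g^t\cdot(\zeta^t+\zeta^{t+1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $d^t$ be the vector that Lemma~\ref{lem:hidden} gives for $\lambda^t$ and $\zeta^t$. It is the midpoint of two points of $D$, so $\|d^t\|_\infty\le R$ by~(\ref{eq:D}). Fix $t<m$, and put $b=d^t+\zeta^t/3$ and $b'=d^{t+1}-\zeta^{t+1}/3$. These points of $D$ are maximizers for $\lambda^t$ and $\lambda^{t+1}$, respectively. Hence $\lambda^t\cdot(b'-b)\le0\le\lambda^{t+1}\cdot(b'-b)$, which gives $g^t\cdot(b'-b)\ge0$. That is,
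\[
g^t\cdot(d^{t+1}-d^t)\ge\tfrac13\,g^t\cdot(\zeta^t+\zeta^{t+1}).
\]
We sum over $t$. The left-hand sides add up to
\[
g^{m-1}\cdot d^m-g^1\cdot d^1-\sum_{t=2}^{m-1}(g^t-g^{t-1})\cdot d^t,
\]
which is at most the left-hand side of~(\ref{eq:chain}).
\end{proof}

To apply Lemma~\ref{lem:chain}, we need a long sequence of weight vectors that moves in an almost constant direction and that is well aligned with a hidden vector at every step. We will certify optimal speeds by the following fact.

\begin{proposition}\label{prop:tight}
Let $\lambda=\sum_K y_K\one_K$ be a nonnegative combination of cliques. If $x\in P$ and $x(K)=1$ whenever $y_K>0$, then $x\in F(\lambda)$.
\end{proposition}

\begin{proof}
Every $x'\in P$ satisfies $\lambda\cdot x'\le\sum_K y_K=\lambda\cdot x$.
\end{proof}

\section{Chordal Graphs and Split Graphs}

On chordal graphs, a fixed order of priorities is optimal in the worst case, up to a constant factor.

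\begin{algorithm}[H]
\KwData{A chordal graph with vertices $v_1,\dots,v_n$, ordered so that $v_i$ and its earlier neighbors form a clique $K_i$.}
At the start of each step:\\
\For{$i=1,\dots,n$}{select $v_i$ if its load is at least $\tau$ and no earlier neighbor is selected\;}
run the selected machines for time $\tau$\;
\caption{\Prio}
\end{algorithm}

\begin{theorem}\label{thm:chordalUB}
\Prio is $3n$-competitive on every chordal graph with $n$ vertices.
\end{theorem}

\begin{proof}
We show by induction on $i$ that at all times
\begin{equation}\label{eq:chordalinv}
d(S)\le3i-|S|\qquad\text{for every clique }S\subseteq\{v_1,\dots,v_i\},
\end{equation}
including $S=\emptyset$. This is trivial for $i=0$. Let $i\ge1$, and first consider $S=K_i$. The inequality holds initially. A selected machine has enough load for the entire step, so $d(K_i)$ does not increase during a step in which a machine of $K_i$ is selected. In any other step, $v_i$ starts with load less than $\tau\le1$. By induction, at the start of such a step,
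\[
d(K_i)\le d(K_i\setminus\{v_i\})+1\le3(i-1)-(|K_i|-1)+1=3i-|K_i|-1,
\]
and $d(K_i)$ increases by at most 1 during the step. So~(\ref{eq:chordalinv}) holds for $K_i$.

Any other clique $S\subseteq\{v_1,\dots,v_i\}$ that contains $v_i$ is a subset of $K_i$. Since all delays are at least $-1$, we get $d(S)\le d(K_i)+|K_i\setminus S|\le3i-|S|$. Cliques without $v_i$ are covered by the induction hypothesis. Taking $S=\{v_i\}$ shows that the load of $v_i$ is at most $3i$.
\end{proof}

\begin{theorem}\label{thm:splitLB}
Let $m\ge2$ be a power of two. There is a split graph with $5m$ vertices on which no randomized online algorithm is better than $(m-1)/21$-competitive.
\end{theorem}

\begin{proof}
Let $U$ and $U'$ be disjoint sets with $|U|=2m$ and $|U'|=m$. Choose $\chi_1,\dots,\chi_m\in\{-1,1\}^U$ orthogonal to each other and to $\one_U$, for instance as rows of a Sylvester--Hadamard matrix. Let $U_i$ be the set on which $\chi_i$ is $1$, so $\one_{U_i}=(\one_U+\chi_i)/2$. Then $|U_i|=m$, $\chi_i(U_i)=m$, and $\chi_t(U_i)=0$ for $t\ne i$.

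The graph consists of the clique $U\cup U'$ and independent vertices $s_i,s_i'$ for $1\le i\le m$. The neighborhood of $s_i$ is $U_i$, and that of $s'_i$ is $U_i\cup U'$. The maximal cliques are $U\cup U'$, $C_i=U_i\cup\{s_i\}$ and $C_i'=U_i\cup U'\cup\{s_i'\}$. For $1\le t\le m$, put
\[
\lambda^t=2^t\one_{C_t'}+\sum_{i\ne t}2^i\one_{C_i}.
\]
Let $\zeta^t$ be $1$ on $U'$, $-\chi_t$ on $U$, and $0$ elsewhere. Let $x$ be $1/(4m)$ on $U\cup U'$, $1/2$ on $s_t'$, $3/4$ on each $s_i$ with $i\ne t$, and $0$ elsewhere. Take $\eps=1/(4m)$.

The two vectors $x\pm\eps\zeta^t$ are nonnegative. Their sum over $C_t'$, and over each $C_i$ with $i\ne t$, is exactly 1. Their sums over $C_t$, over $C_i'$ with $i\ne t$, and over $U\cup U'$ are at most $1/2$, $3/4$ and $1$, respectively. By~(\ref{eq:stab}) and Proposition~\ref{prop:tight}, $\zeta^t$ is hidden for $\lambda^t$.

We apply Lemma~\ref{lem:chain} with $\delta_t=2^t$. Writing $\beta^t=\one_{\{s_t'\}}-\one_{\{s_t\}}$, we have $\lambda^t=\sum_i2^i\one_{C_i}+2^t(\one_{U'}+\beta^t)$, so
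\[
g^t=\one_{U'}+2\beta^{t+1}-\beta^t.
\]
Hence $g^t\cdot(\zeta^t+\zeta^{t+1})=2m$ and $\|g^t-\one_{U'}\|_1=6$. The bracket in~(\ref{eq:chain}) is at most $2(m+6)+12(m-2)\le14m$, and the right-hand side is $2m(m-1)/3$. It follows that $R\ge(m-1)/21$.
\end{proof}

Adding isolated vertices cannot decrease the competitive ratio, because the input may ignore them. So Theorems~\ref{thm:chordalUB} and~\ref{thm:splitLB} imply Theorem~\ref{thm:chordal}.

\section{Perfect Graphs and Bipartite Graphs}

\subsection{The Upper Bound}

Our algorithm computes a shortest schedule that would empty the current buffers, and runs the independent set that this schedule uses for the longest time.

\begin{algorithm}[H]
\KwData{A perfect graph with $n\ge2$ vertices.}
At the start of each step, let $L$ be the maximum of $a(K)$ over all cliques $K$\;
\eIf{$L<n\tau$}{run any independent set for time $\tau$\;}
{write $a/L=\sum_I\mu_I\one_I$ as a convex combination of at most $n$ independent sets\;
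run a set $I$ with largest $\mu_I$ for time $\tau$\;}
\caption{\Longest}
\end{algorithm}

The convex combination exists by Carath\'eodory's theorem, since by~(\ref{eq:stab}) the point $a/L$ lies in a face of $P$ of dimension at most $n-1$. For rational loads, both $L$ and the combination can be computed in polynomial time~\cite[Chapters~6 and~9]{GLS}.

\begin{theorem}\label{thm:perfectUB}
\Longest is $n(\omega+1)$-competitive on every perfect graph with $n\ge2$ vertices and clique number $\omega$.
\end{theorem}

\begin{proof}
Let $b=n(\omega+1)-\omega$. We show that $d(K)\le b$ holds for all cliques $K$ at all times. It holds initially. Suppose that it holds at the start of a step, and fix a clique $K$.

If $L<n\tau$, then $d(K)\le a(K)<n$ at the start of the step. During the step we therefore have $d(K)\le n+1\le b$.

Otherwise, the chosen set $I$ has $\mu_I\ge1/n$, so each of its machines has load at least $L/n\ge\tau$. If $K$ meets $I$, then $d(K)$ does not increase. If $K$ is disjoint from $I$, then $a(K)\le(1-\mu_I)L$, since each of the other independent sets meets $K$ at most once. The invariant gives $L\le b+\omega=n(\omega+1)$. So at the start of the step,
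\[
d(K)\le a(K)\le(n-1)(\omega+1)=b-1,
\]
and $d(K)\le b$ holds throughout the step.

Applying the invariant to single vertices gives $a_v\le b+1\le n(\omega+1)$.
\end{proof}

\subsection{A Counting Network}

For the lower bound, fix $k\ge2$ and let $N=2^k$. We use the network of~\cite{DS}, with all lengths doubled. It has nodes $p_0,\dots,p_k,q_0,\dots,q_k$, and each arc $e$ has a capacity $c_e$ and a length $\ell_e$. There is an arc $(p_0,q_0)$ of capacity 1 and length 0. For each \emph{level} $i=1,\dots,k$, there are four arcs of capacity $2^{i-1}$:
\begin{itemize}
\item the \emph{short} arcs $(p_i,p_{i-1})$ and $(q_{i-1},q_i)$, of length 0;
\item the \emph{long} arcs $(p_i,q_{i-1})$ and $(p_{i-1},q_i)$, of length $2^i-1$.
\end{itemize}
For a vector $\psi$ indexed by the arcs, $\net_\psi(u)$ is its sum over the arcs entering node $u$ minus its sum over the arcs leaving $u$.

We need explicit optimal flows and node potentials. For $t\in\{0,\dots,N\}$, put
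\[
f_k=t,\qquad f_{i-1}=\min\{f_i,\;2^i-f_i\}.
\]
The flow $\varphi^t$ sends $\min\{f_i,2^{i-1}\}$ along each short arc of level $i$, sends $\max\{f_i-2^{i-1},0\}$ along each long arc of level $i$, and sends $f_0$ along $(p_0,q_0)$. For $t\in\{0,\dots,N-1\}$, put
\[
y_k=t,\qquad y_{i-1}=\min\{y_i,\;2^i-1-y_i\},
\]
and define potentials by $\pi^t(q_i)=y_i$ and $\pi^t(p_i)=-y_i$. All these values are integers, with $0\le f_i\le2^i$ and $0\le y_i<2^i$.

\begin{lemma}\label{lem:network}
The flows and potentials have the following properties.
\begin{enumerate}
\item[(a)] We have $0\le\varphi^t_e\le c_e$ for every arc $e$. The net inflow of $\varphi^t$ is $t$ at $q_k$, $-t$ at $p_k$, and $0$ at all other nodes.
\item[(b)] Let $0\le t<N$, $\varphi\in\{\varphi^t,\varphi^{t+1}\}$ and $e=(u,w)$. If $\varphi_e>0$, then $\pi^t(w)\ge\pi^t(u)+\ell_e$. If $\varphi_e<c_e$, then $\pi^t(w)\le\pi^t(u)+\ell_e$.
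\item[(c)] When $t$ increases by 1, each $\varphi^t_e$ and each $\pi^t(u)$ changes by at most 1.
\item[(d)] We have $\displaystyle\sum_e\ell_e\le4N$ and $\displaystyle\sum_{t=1}^{N-1}\sum_e\ell_e\,|\varphi^{t+1}_e-2\varphi^t_e+\varphi^{t-1}_e|\le8kN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The capacities are respected because $0\le f_i\le2^i$. The arcs of level $i$ carry $f_i$ units out of $p_i$ and $f_i$ units into $q_i$. Their net flow into $p_{i-1}$, and out of $q_{i-1}$, is $\min\{f_i,2^{i-1}\}-\max\{f_i-2^{i-1},0\}=f_{i-1}$. This is what the arcs of level $i-1$, or the arc $(p_0,q_0)$ if $i=1$, carry out of $p_{i-1}$ and into $q_{i-1}$.

(b) Let the $f_i$ belong to $\varphi$ and the $y_i$ to $\pi^t$. We have $y_k\le f_k\le y_k+1$. Suppose that $y_i\le f_i\le y_i+1$ for some $i\ge1$. The potential rises by $y_i-y_{i-1}$ along the short arcs of level $i$ and by $y_i+y_{i-1}$ along the long arcs.

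If $y_i<2^{i-1}$, then $f_i\le2^{i-1}$, so $y_{i-1}=y_i$ and $f_{i-1}=f_i$. The rise along the short arcs equals their length. The long arcs are empty, and the rise along them is $2y_i\le2^i-1$.

If $y_i\ge2^{i-1}$, then $f_i\ge2^{i-1}$, so $y_{i-1}=2^i-1-y_i$ and $f_{i-1}=2^i-f_i$. The rise along the long arcs equals their length. The short arcs are full, and the rise along them is nonnegative.

In both cases the claim holds on level $i$, and $y_{i-1}\le f_{i-1}\le y_{i-1}+1$. By downward induction, it holds on all levels. It holds on $(p_0,q_0)$ because $y_0=0$.

(c) All maps used in the definitions are 1-Lipschitz.

(d) The first bound is $\sum_e\ell_e\le2\sum_{i=1}^k2^i\le4N$. By downward induction, $f_i$ is the distance from $t$ to the nearest multiple of $2^{i+1}$. So the flow on a long arc of level $i$ is an affine function of $t$ between any two consecutive multiples of $2^{i-1}$. Its second difference is thus nonzero for fewer than $2^{k-i+1}$ values of $t\in\{1,\dots,N-1\}$, and by (c) it is at most 2 in absolute value. Level $i$ therefore contributes at most $2\cdot2^i\cdot2^{k-i+1}\cdot2=8N$.
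\end{proof}

\subsection{The Conflict Graph}

Let $r,h\ge1$ be integers with $rh\le N$, and write $[h]=\{1,\dots,h\}$. We replace every node and every arc of the network by a block of machines. A unit of flow will put weight $h$ on a block's hub machines and weight 1 on a window of $h$ further machines. At an inner node of a path, the weights of the entering and the leaving arc cancel, except near the ends of their windows. So when the flow changes its route, the direction in which the weights move changes very little.

For an arc $e$, let $J_e=[h]$. For a node $u$, let $J_u$ be the union of $[h]$ and the shifted sets $[h]+\ell_e$ for the arcs $e$ leaving $u$. For each node or arc $b$, the \emph{block} $B_b$ consists of a \emph{hub} $T_b$ of $r-1$ vertices and a \emph{lane} $\{(b,j):j\in J_b\}$. The graph $G(k,r,h)$ has these vertices and the following edges.
\begin{enumerate}
\item Each vertex of $T_b$ is adjacent to all other vertices of $B_b$.
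\item If the arc $e$ is incident with the node $u$, then each vertex of $T_u$ is adjacent to all of $B_e$, and each vertex of $T_e$ is adjacent to all of $B_u$.
\item For $e=(u,w)$ and $j\in[h]$, the vertex $(e,j)$ is adjacent to $(w,j)$ and to $(u,j+\ell_e)$.
\end{enumerate}
For $e=(u,w)$ and $j\in[h]$, define the cliques
\[
K^+_{e,j}=T_w\cup\{(w,j),(e,j)\}\cup T_e,\qquad
K^-_{e,j}=T_u\cup\{(u,j+\ell_e),(e,j)\}\cup T_e.
\]

\begin{lemma}\label{lem:graph}
The graph $G(k,r,h)$ is a comparability graph with at most $10k(r+h)$ vertices. Its clique number is $2r$, and its cliques of size $2r$ are exactly the sets $K^\pm_{e,j}$. For $r=1$, it is bipartite and has maximum degree at most four.
\end{lemma}

\begin{proof}
There are $2k+2$ nodes and $4k+1$ arcs, of which $2k$ have positive length. So there are $(6k+3)(r-1)$ hub vertices and at most $(8k+3)h$ lane vertices. Since $k\ge2$, the bound on the size follows.

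Order each hub linearly, and orient its edges by this order. Orient the remaining edges from the hub to the lane within a node block, from the lane to the hub within an arc block, and from the node block to the arc block otherwise. Consider a directed path $v\to v'\to v''$. If $v\in T_u$ for a node $u$, then $v''$ is a later vertex of $B_u$ or lies in the block of an arc incident with $u$. If $v$ is in the lane of a node $u$, then $v''\in T_e$ for an arc $e$ incident with $u$. If $v\in B_e$ for an arc $e$, then $v''$ is a later vertex of $T_e$. In each case $v\to v''$ is an edge, so the orientation is transitive.

A clique meets at most one node block and at most one arc block, and it has at most one vertex in each lane. So it has at most $2r$ vertices. In the case of equality, it consists of two hubs and two adjacent lane vertices, so it is one of the $K^\pm_{e,j}$.

For $r=1$, only the edges of rule 3 exist. Each vertex $(e,j)$ has degree two, and each node of the network is incident with at most four arcs.
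\end{proof}

For $t\in\{0,\dots,N\}$, we define the weights
\begin{equation}\label{eq:lambda}
\lambda^t=\sum_e\sum_{j\in[h]}\Bigl(\varphi^t_e\,\one_{K^+_{e,j}}+(c_e-\varphi^t_e)\,\one_{K^-_{e,j}}\Bigr).
\end{equation}
All coefficients are nonnegative by Lemma~\ref{lem:network}(a).

\begin{lemma}\label{lem:zeta}
For each $t\in\{1,\dots,N-1\}$, there is a vector $\zeta^t$ that is hidden for $\lambda^t$, is constant on every block, and equals $1$ on $B_{q_k}$ and $-1$ on $B_{p_k}$.
\end{lemma}

\begin{proof}
Extend the potentials to the arcs $e=(u,w)$ by
\[
\pi^t(e)=\max\{\pi^t(w),\;\pi^t(u)+\ell_e\}.
\]
Let $\sigma_b=1$ for nodes and $\sigma_b=-1$ for arcs. For $t\in\{0,\dots,N-1\}$ and $\eps>0$, define speeds by
\[
x^t_v=\frac1{2r}+\eps\sigma_b\,\pi^t(b)\quad\text{for }v\in T_b,\qquad
x^t_{(b,j)}=\frac1{2r}+\eps\sigma_b\bigl(\pi^t(b)+rj\bigr).
\]
Fix $\eps$ so small that, for all $t$, all speeds are positive and every set of at most $2r-1$ vertices has total speed at most 1. For $e=(u,w)$ and $j\in[h]$, we have
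\begin{align*}
x^t(K^+_{e,j})&=1+\eps r\bigl(\pi^t(w)-\pi^t(e)\bigr),\\
x^t(K^-_{e,j})&=1+\eps r\bigl(\pi^t(u)+\ell_e-\pi^t(e)\bigr).
\end{align*}
Both values are at most 1. By Lemma~\ref{lem:graph} and~(\ref{eq:stab}), we get $x^t\in P$.

Let $\varphi\in\{\varphi^t,\varphi^{t+1}\}$. By Lemma~\ref{lem:network}(b), the first value equals 1 if $\varphi_e>0$, and the second equals 1 if $\varphi_e<c_e$. So Proposition~\ref{prop:tight} gives $x^t\in F(\lambda^t)\cap F(\lambda^{t+1})$.

For $1\le t\le N-1$, both $x^{t-1}$ and $x^t$ thus lie in $F(\lambda^t)$. Put $\zeta^t=(x^t-x^{t-1})/\eps$. On $B_b$, this vector has the constant value $\sigma_b(\pi^t(b)-\pi^{t-1}(b))$. By Lemma~\ref{lem:network}(c), this value lies in $[-1,1]$ for nodes, and hence also for arcs. Taking the midpoint of $x^{t-1}$ and $x^t$ shows that $\zeta^t$ is hidden for $\lambda^t$. Its values on $B_{q_k}$ and $B_{p_k}$ follow from $\pi^t(q_k)=t$ and $\pi^t(p_k)=-t$.
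\end{proof}

Differences of the weights~(\ref{eq:lambda}) are given by the linear map
\[
\Lambda(\psi)=\sum_e\psi_e\sum_{j\in[h]}\bigl(\one_{K^+_{e,j}}-\one_{K^-_{e,j}}\bigr),
\]
namely $\lambda^{t+1}-\lambda^t=\Lambda(\varphi^{t+1}-\varphi^t)$.

\begin{lemma}\label{lem:cancel}
The vector $\Lambda(\psi)$ is zero on all arc blocks, and its sum over a node block $B_u$ is $rh\cdot\net_\psi(u)$. Furthermore,
\[
\|\Lambda(\psi)\|_1\le rh\sum_u|\net_\psi(u)|+2\sum_e\ell_e|\psi_e|.
\]
\end{lemma}

\begin{proof}
The cliques $K^+_{e,j}$ and $K^-_{e,j}$ have the same vertices in $B_e$, so $\Lambda(\psi)$ vanishes on the arc blocks. On each of the $r-1$ vertices of a node hub $T_u$, it equals $h\cdot\net_\psi(u)$. On the lane of $u$, which we identify with $J_u$, it equals
\[
\sum_{e\text{ entering }u}\psi_e\one_{[h]}-\sum_{e\text{ leaving }u}\psi_e\one_{[h]+\ell_e}
=\net_\psi(u)\,\one_{[h]}+\sum_{e\text{ leaving }u}\psi_e\bigl(\one_{[h]}-\one_{[h]+\ell_e}\bigr).
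\]
Each vector $\one_{[h]}-\one_{[h]+\ell_e}$ has sum zero and $\ell_1$-norm at most $2\ell_e$. The claims follow.
\end{proof}

\begin{theorem}\label{thm:perfectLB}
Let $k\ge2$ and $rh\le2^k$. No randomized online algorithm is better than $rh/(39k)$-competitive on $G(k,r,h)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:chain} to $\lambda^1,\dots,\lambda^{N-1}$ with the vectors $\zeta^t$ of Lemma~\ref{lem:zeta} and $\delta_t=1$. Thus $g^t=\Lambda(\varphi^{t+1}-\varphi^t)$ for $1\le t\le N-2$.

The difference $\varphi^{t+1}-\varphi^t$ has net inflow $1$ at $q_k$, $-1$ at $p_k$, and $0$ elsewhere. By Lemma~\ref{lem:cancel}, the sum of $g^t$ is $rh$ over $B_{q_k}$, $-rh$ over $B_{p_k}$, and $0$ over every other block. Since the hidden vectors are constant on the blocks, $g^t\cdot\zeta^t=g^t\cdot\zeta^{t+1}=2rh$. As $N\ge4$, the right-hand side of~(\ref{eq:chain}) is
\[
\tfrac13(N-2)\cdot4rh\ge\tfrac23Nrh.
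\]

We now bound the bracket in~(\ref{eq:chain}). By Lemma~\ref{lem:cancel} and Lemma~\ref{lem:network}(c) and~(d), for every $t$,
\[
\|g^t\|_1\le2rh+8N\le10N.
\]
Next, $g^t-g^{t-1}=\Lambda(\varphi^{t+1}-2\varphi^t+\varphi^{t-1})$, and this second difference has net inflow zero at every node. So the same two lemmas give
\[
\sum_{t=2}^{N-2}\|g^t-g^{t-1}\|_1\le16kN.
\]
The bracket is therefore at most $20N+16kN\le26kN$. We conclude that $R\cdot26kN\ge\frac23Nrh$, that is, $R\ge rh/(39k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Theorem~\ref{thm:perfectUB}. For part (b), choose
\[
k=\lceil2\log n\rceil,\qquad h=\Bigl\lfloor\frac n{20k}\Bigr\rfloor,\qquad r=\min\{\lfloor\omega/2\rfloor,\,h\}.
\]
For large $n$, we have $r,h\ge1$ and $rh\le n^2\le2^k$. By Lemma~\ref{lem:graph}, $G(k,r,h)$ is a comparability graph with clique number $2r\le\omega$ and at most $20kh\le n$ vertices. We add isolated vertices to reach exactly $n$. Since $k=O(\log n)$, $h=\Omega(n/\log n)$ and $r=\Omega(\min\{\omega,n/\log n\})$, Theorem~\ref{thm:perfectLB} gives the claimed bound. For $\omega=2$ we have $r=1$, so the graph is bipartite and has maximum degree at most four.
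\end{proof}

\section{Conclusions}

On perfect graphs, the worst-case competitive ratio is the number of machines times the clique number, up to polylogarithmic factors. Neither randomization nor the restriction to the flow model changes this. A low density gives no protection either. The complete graph has a logarithmic ratio, while some bipartite graphs with at most $2n$ edges have a nearly linear one. What makes our graphs hard is that the offline schedule has many different ways to move load unnoticed, and that these lie along an almost straight sequence of weights.

Our bounds are tight up to a constant factor only for chordal and split graphs. In Theorem~\ref{thm:main}, a gap of $O(\log^2n)$ remains for $\omega\le n/\log n$, and a gap of $O(\log^3n)$ for larger $\omega$. The lower bounds concern the worst graph in each class. It would be interesting to know the ratio for specific families such as grids, interval graphs, and the line graphs of complete bipartite graphs, which model input-queued switches.

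\end{document}
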